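# The Kiefer-Wolfowitz Algorithm Without Adaptation: One Tuning for All Concave Functions, and Its Exact Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tuning sequences of the Kiefer-Wolfowitz (KW) algorithm are usually matched to the unknown function, either by hand or by adapting them to the data. We ask how much is lost if they are fixed in advance. Given a budget of $N$ iterations and a noise level $\sigma$, one pair of geometrically decaying sequences brings the last iterate within $O(\sigma\sqrt{\log N/N})$ of the maximum value of every continuous concave function on an interval. No smoothness or curvature is assumed. We prove that no deterministic sequences have a better worst-case rate, and that sequences chosen without reference to $N$ cannot improve on $N^{-1/4}$. Under the classical KW assumptions, with curvature known up to a factor $R$, the smallest achievable inflation of the mean-squared error has order $\sqrt{\log R}$ when the budget is known and $\sqrt R$ when it is not.

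*Key words:* stochastic approximation, Kiefer-Wolfowitz algorithm, tuning sequences, derivative-free optimization, lower bounds

## 1. Introduction

**Background and motivation.** Suppose that a function $f$ on $[-1,1]$ is to be maximized from noisy evaluations. The truncated form of the algorithm of Kiefer and Wolfowitz (1952) is

$$X_{n+1}=\Pi_{n+1}\Big(X_n+a_n\,\frac{f(X_n+c_n)-f(X_n-c_n)+\xi_n}{c_n}\Big). \tag{1}$$

Here $\xi_n$ is the error in the observed difference, and $\Pi_n$ projects onto $I_n=[-1+c_n,1-c_n]$. The user supplies the step sizes $a_n$ and the widths $c_n$.

When $|f'(x)|$ is comparable to $K|x-x^*|$, where $x^*$ is the maximizer, step sizes of order $1/n$ and widths of order $n^{-1/4}$ give a mean-squared error (MSE) of order $n^{-1/2}$ (Dupač 1957). Broadie, Cicek and Zeevi (2011) derive this polynomial form by optimizing a general bound. They also show how sensitive it is to the function. The iterates oscillate on $-x^4$, stall on $-0.001x^2$, and wander when the widths are small relative to the noise. Their remedy, following Kesten (1958) and Andradóttir (1996), is adaptation: the sequences are scaled and shifted in response to the data.

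These examples show that particular sequences fail. They leave open whether *all* predetermined sequences must fail. How well can a single tuning serve flat, steep and nonsmooth functions at once?

Existing results suggest a pessimistic answer. For general concave functions, the standard guarantees for finite-difference gradient methods have order $N^{-1/4}$ (Kleinberg 2004, Flaxman et al. 2005), or roughly $N^{-1/3}$ under smoothness (Saha and Tewari 2011). Hu et al. (2016) prove, already in one dimension, that arguments using only the usual bias and variance bounds on the gradient estimate cannot improve these exponents. They conclude that either the algorithms or their analysis must change.

Rates near $N^{-1/2}$ have been obtained by changing the algorithm, through interval elimination (Agarwal et al. 2013) or data-driven sampling covariances (Lattimore and György 2023). In one dimension, the adaptive procedure of Carpentier et al. (2026) attains the optimal order $N^{-1/2}$.

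The closest precedents for our tuning come from first-order optimization. Geometric step sizes go back at least to Goffin (1977). Juditsky and Nesterov (2014) use stages of equal length on shrinking domains to handle unknown uniform convexity. For least squares, Ge et al. (2019) show that step decay is optimal up to logarithmic factors when the budget is known, while horizon-free schedules lose nearly a condition number. Halving a smoothing radius in stages appears in graduated optimization (Hazan et al. 2016).

**Main contributions.** We determine how well (1) can perform with deterministic sequences.

1. We take $a_n$ proportional to $c_n^2$ and halve $c_n$ at regular intervals. The last iterate then has expected loss $O(\sigma\sqrt{\log N/N})$ for every continuous concave function (Theorem 1). Thus the original recursion passes the barrier of Hu et al. without averaging, testing or adaptation.
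2. This rate is exact, including the logarithm. The lower bound covers arbitrary positive sequences, with no monotonicity assumption and no cap on the steps. Sequences that do not depend on the budget cannot beat $N^{-1/4}$ (Theorem 2).
3. In the setting of Broadie et al., we find the order of the cost of unknown curvature, both with and without a known budget (Theorem 3).

Together with the result of Carpentier et al., this shows that adaptation improves the worst-case rate by a factor of order $\sqrt{\log N}$ and no more.

**Remainder of the paper.** Section 2 presents the tuning and its guarantees. Section 3 gives the lower bounds and the cost of unknown curvature. Section 4 treats a multidimensional recursion. The proofs are collected in Section 5.

## 2. Performance Bounds and Their Implications

### 2.1. A bound for all concave functions

A *tuning for budget $N$* consists of deterministic numbers $a_1,\dots,a_N>0$, $c_1,\dots,c_{N+1}\in(0,1)$ and $X_1\in I_1$. A *horizon-free tuning* is one starting point and one pair of infinite sequences, used for every $N$. We call $L(x)=f(x^*)-f(x)$ the loss at $x$. The letters $C$ and $\gamma$ denote positive absolute constants that may change from line to line.

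We use three noise assumptions, each stronger than the one before.

(N1) Given the past, $\xi_n$ has mean zero and variance at most $\sigma^2$.

(N2) Given the past, $\mathbb E\,e^{\lambda\xi_n}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

(N3) The $\xi_n$ are independent $N(0,\sigma^2)$ variables.

**Definition 1. (Geometric tuning)** For $N\ge4$, put

$$J=\lceil 2\log_2N\rceil,\qquad M=\lfloor N/J\rfloor,\qquad \eta=\frac1{500\,\sigma\sqrt M},\qquad \varepsilon=\frac1{\eta M}.$$

Divide the last $JM$ iterations into $J$ blocks of length $M$. In block $j$ use

$$c_n=\rho_j:=2^{-j},\qquad a_n=\eta\,c_n^2. \tag{2}$$

Any earlier iterations use the values of block 1, and $c_{N+1}=\rho_J$. The point $X_1\in I_1$ is arbitrary.

Note that $\varepsilon$ has order $\sigma\sqrt{\log N/N}$. The only quantitative condition on the function is

$$\max f-\min f\le M\varepsilon=500\,\sigma\sqrt M. \tag{3}$$

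Every bounded function satisfies (3) for large $N$.

**Theorem 1.** *Assume (N2), and let $f$ be continuous, concave and satisfy (3). Under the geometric tuning,*

$$\mathbb P\big(L(X_{N+1})>t\big)\le C(\varepsilon/t)^3\qquad\text{for all }t>0. \tag{4}$$

*In particular, $\mathbb E\,L(X_{N+1})\le C\sigma\sqrt{\log N/N}$.*

*Proof outline.* In block $j$ the noise moves the iterate by a small multiple of $\rho_j$. A persistent difference $|f(x+\rho_j)-f(x-\rho_j)|\ge Q\varepsilon$ moves it by at least $Q\rho_j$. So the iterate tracks the maximizer while the differences exceed $\varepsilon$. After that, the remaining noise contributions form a geometric series.

This controls location, but it does not control loss, because $f$ may fall very steeply next to a flat region. For the loss, we show that the iterate is pushed back from such a drop in each of many blocks. To finish beyond the drop, the noise must undo all of these pushes, and the probability of this decays geometrically in their number.

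**Remark 1. (The role of $a_n\propto c_n^2$)** Rescaling $x$ by $\lambda$ changes $(a_n,c_n)$ into $(\lambda^2a_n,\lambda c_n)$. The blocks in (2) are therefore copies of one procedure at different length scales. Flat functions are resolved in early blocks and steep ones in late blocks. For known curvature, Broadie et al. obtain the different relation $a_n\propto c_n^4$. If continued indefinitely, our step sizes would violate the classical condition $\sum a_n=\infty$. This rapid decay is what preserves an estimate found early.

**Remark 2. (Inputs and constants)** The tuning uses $N$, the interval and an upper bound $\sigma$ on the noise. The constant 500 is chosen to simplify the proof and is not a recommendation for practice.

### 2.2. Implications

Suppose that $x^*$ is unique, and let $\omega_f(h)=\max\{|x-x^*|:L(x)\le h\}$. Concavity gives $|x-x^*|\le\omega_f(\varepsilon)\max\{1,L(x)/\varepsilon\}$. Integrating (4) yields the following bound.

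**Corollary 1.** *Under the assumptions of Theorem 1, $\mathbb E(X_{N+1}-x^*)^2\le C\,\omega_f(\varepsilon)^2$.*

For $f(x)=-K|x-x^*|^p$ with $p\ge1$, the MSE is at most $C(\sigma^2\log N/(K^2N))^{1/p}$, with the same sequences for all $K$ and $p$. This covers $-x^4$, which Broadie et al. use as a stress test outside their theory.

**Remark 3. (Near-optimality at each function)** A two-point argument in the style of Chatterjee et al. (2016) shows that $\omega_f$ is the right benchmark. Put $h=\sigma/\sqrt N$, let $y$ attain $\omega_f(h)$, and set $g(x)=\min\{f(x),f(y)\}-h|x-y|$. Then $g$ is concave with unique maximizer $y$, and $0\le f-g\le3h$.

Under (N3), the laws of $N$ adaptively chosen differences under $f$ and $g$ have Kullback-Leibler divergence at most $9/2$. Every procedure based on them therefore has MSE at least $\gamma\,\omega_f(\sigma/\sqrt N)^2$ at $f$ or at $g$.

## 3. The Price of Predetermined Sequences

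### 3.1. Concave functions

Let $\mathcal C$ be the class of concave, $2\sigma$-Lipschitz functions on $[-1,1]$ with a maximizer in $[-3/4,3/4]$. Its members satisfy (3) for every $N\ge4$.

**Theorem 2.** *Assume (N3).*

*(i) For all $N\ge C$, every tuning for budget $N$ satisfies*
$$\sup_{f\in\mathcal C}\mathbb E\,L(X_{N+1})\ge\gamma\,\sigma\sqrt{\frac{\log N}N}.$$

*(ii) Every horizon-free tuning satisfies*
$$\limsup_{N\to\infty}\,N^{1/4}\sup_{f\in\mathcal C}\mathbb E\,L(X_{N+1})\ge\gamma\,\sigma.$$

Theorems 1 and 2(i) identify the best worst-case rate of (1). Part (ii) shows that the weaker guarantees for polynomial sequences reflect a real limitation.

**Remark 4. (Unknown budgets)** Part (ii) concerns the current iterate. One can run the geometric tuning with doubling budgets and report the result of the last completed run. The reported point has the rate of Theorem 1 at all large times.

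### 3.2. Unknown curvature

Let $\mathcal F(K)$ consist of the differentiable functions on $[-1,1]$ with $|x^*|\le3/4$ and

$$f'(x)=-k(x)(x-x^*),\qquad K\le k(x)\le2K.$$

These are conditions (F1) and (F2) of Broadie et al. with $K_0=K$ and $K_1=2K$. Concavity is not required. When $K$ is known, the KW algorithm attains an MSE of order $\sigma/(K\sqrt N)$. For $R\ge2$, we measure a tuning against this benchmark by

$$\Lambda_N=\sup_{\sigma/R\le K\le\sigma}\ \sup_{f\in\mathcal F(K)}\ \frac{K\sqrt N}{\sigma}\,\mathbb E(X_{N+1}-x^*)^2.$$

**Theorem 3.** *Assume (N3) and let $R\ge2$.*

*(i) For $N\ge CR^2\log R$, the infimum over all tunings for budget $N$ satisfies*
$$\gamma\sqrt{\log R}\le\inf\Lambda_N\le C\sqrt{\log R}.$$

*(ii) The infimum over all horizon-free tunings satisfies*
$$\gamma\sqrt R\le\inf\,\limsup_{N\to\infty}\Lambda_N\le2\sqrt R.$$

*The upper bounds require only (N1).*

*Proof outline for the lower bounds.* For curvature $K$, consider the last iterations whose step sizes sum to about $1/K$. An MSE of $\delta^2$ forces both the variance and the bias accumulated in this window to be small. By Hölder's inequality, the window must then contain at least $\gamma\sigma^2/(K^2\delta^4)$ iterations.

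Well-separated curvatures need disjoint sets of iterations, so the budget must be split about $\log R$ ways. A horizon-free tuning must meet the requirement for $K=\sigma$ at every time. This keeps its steps too small for $K=\sigma/R$.

## 4. Further Extensions

The sequences (2) also work in higher dimensions when the gradient points toward the maximizer at an acute angle. Let $f$ be Lipschitz on the unit ball of $\mathbb R^d$, with $\|x^*\|\le1/2$. Let $u_n$ be uniform on the unit sphere and independent of the past, and consider

$$X_{n+1}=\Pi_{n+1}\Big(X_n+a_n\frac{f(X_n+c_nu_n)-f(X_n-c_nu_n)+\xi_n}{c_n}\,u_n\Big). \tag{5}$$

Now $\Pi_n$ projects onto the centered ball of radius $1-c_n$, and $\|X_1\|\le1/2$. We assume (N2) conditionally on the past and $u_n$, and take $\sigma$ large enough that $\max f-\min f\le\sigma$.

**Theorem 4.** *Let $\kappa\ge1$ and $r\ge\kappa N^{-2}$. Suppose that for almost every $x$ with $\|x-x^*\|\ge r$,*
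$$(x^*-x)^T\nabla f(x)\ge\kappa^{-1}\|x-x^*\|\,\|\nabla f(x)\|,\qquad\|\nabla f(x)\|\ge d\kappa^3\varepsilon/r.$$
*Then (5) with the geometric tuning satisfies $\mathbb E\|X_{N+1}-x^*\|^2\le Cr^2$.*

For example, suppose that $(x^*-x)^T\nabla f(x)\ge K\|x-x^*\|^p$ and $\|\nabla f(x)\|\le\kappa K\|x-x^*\|^{p-1}$ for some $p\ge1$. For large $N$ the MSE is at most $C(d\kappa^3\varepsilon/K)^{2/p}$, although the tuning uses none of $p$, $K$ and $\kappa$. The case $p=2$ is the multidimensional class in the electronic companion of Broadie et al. We do not claim an analogue of Theorem 1 for all concave functions when $d\ge2$.

## 5. Proofs

### 5.1. Proof of Theorem 1

Write $\mu_n=\eta c_n[f(X_n+c_n)-f(X_n-c_n)]$ for the drift. By (3), $|\mu_n|\le c_n$. The projection can raise a point only to the left endpoint, so

$$X_{n+1}\le X_n+\mu_n+\eta c_n\xi_n\qquad\text{whenever }X_{n+1}>-1+c_{n+1}. \tag{6}$$

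Let $Y_j$ be the iterate at the start of block $j$, with $Y_{J+1}=X_{N+1}$. Let $U_j$ be the maximum of $\eta|\sum\xi_n|$ over runs of consecutive indices in block $j$, and put $T_j=\sum_{i=j}^J\rho_iU_i$.

Set $\theta=1/500$. By (N2) and the exponential maximal inequality, conditionally on the past of block $j$,

$$\mathbb P(U_j\ge u)\le2e^{-u^2/(8\theta^2)},\qquad \mathbb E\,e^{40U_j}\le1+80\sqrt{8\pi}\,\theta\,e^{3200\theta^2}\le2. \tag{7}$$

The second bound follows by integrating the first.

**Lemma 1.** *Assume (N2) and (3). Let $-1\le z<w\le1$ and $r\ge\rho_J$. Suppose that*

*(a) $f(y)\le f(x)+\varepsilon/8$ for $z\le x\le y\le1$;*

*(b) $f(y)\le f(x)-(\varepsilon/r)(y-x)$ for $w\le x\le y\le1$.*

*Then $\mathbb P(X_{N+1}>w)\le C\,(r/(w-z))^3$.*

*Proof.* Put $D=w-z$. We may assume that $D\ge48^2r$. Let $j_0$ be the first $j\ge1$ with $\rho_j\le D/4$, and let $j_1$ be the last with $\rho_j\ge\sqrt{rD}$. Then $\rho_{j_0}>D/8$, $\rho_{j_1}<2\sqrt{rD}$ and $j_0\le j_1\le J$. With $m=j_1-j_0+1$ and $Q_j=\rho_j/(4r)$, we have

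$$2^m\ge\tfrac18\sqrt{D/r},\qquad Q_j\ge\tfrac14\sqrt{D/r}\ge12\quad(j\le j_1). \tag{8}$$

Let $G$ be the event that $U_j\le Q_j/8$ for all $j\le j_1$. By (7) and (8),

$$\mathbb P(G^c)\le C\sum_{j\le j_1}Q_j^{-6}\le C(r/D)^3. \tag{9}$$

**Step 1: Each block pushes the iterate back.** Define $\ell_j=\max\{w-\rho_j/2,\ z+\rho_j\}$. Suppose that $n$ lies in block $j\le j_1$ and $X_n>\ell_j$. Then $X_n-\rho_j>z$ and $X_n+\rho_j>w+\rho_j/2$, so (a) and (b) give

$$\mu_n\le\eta\rho_j\Big(\frac\varepsilon8-\frac{\varepsilon\rho_j}{2r}\Big)\le-\frac{Q_j\rho_j}M. \tag{10}$$

We claim that on $G$, for each $j\le j_1$, we have $Y_j\le\ell_j+\frac34Q_j\rho_j$, and some iterate from $Y_j$ to $Y_{j+1}$ inclusive is at most $\ell_j$.

The first assertion holds for $j=1$ because $Y_1-\ell_1\le1=2\rho_1$. Suppose it holds for $j$. If all the iterates in question exceeded $\ell_j$, then (6) and (10) would give $Y_{j+1}\le Y_j-Q_j\rho_j+U_j\rho_j<\ell_j$, a contradiction. This proves the second assertion.

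Now sum (6) from the last of these iterates that is at most $\ell_j$. Its drift is at most $\rho_j$, and all later drifts in the block are negative. Since $\ell_j\le\ell_{j+1}+\rho_{j+1}$, for $j<j_1$ we obtain

$$Y_{j+1}\le\ell_j+(1+U_j)\rho_j\le\ell_{j+1}+\big(3+\tfrac12Q_{j+1}\big)\rho_{j+1}\le\ell_{j+1}+\tfrac34Q_{j+1}\rho_{j+1}.$$

This completes the induction.

**Step 2: The noise must undo each push.** Suppose that $G$ holds and $X_{N+1}>w$. Fix $j\in[j_0,j_1]$. Then $\ell_j=w-\rho_j/2\ge z+2\rho_j$. Let $k\le N$ be the last index with $X_k\le\ell_j$. By Step 1, it exists and lies in block $j$ or later.

For $n>k$ we have $X_n-c_n\ge z$, so (a) gives $\mu_n\le c_n/(8M)$. At $n=k$, either the same bound holds, or $X_k<z+c_k$ and hence $X_k+\mu_k\le z+2\rho_j\le\ell_j$. In both cases, summing (6) gives

$$w<X_{N+1}\le\ell_j+\tfrac18\sum_{i\ge j}\rho_i+T_j\le w-\rho_j/4+T_j.$$

Thus $T_j/\rho_j>1/4$ for every $j\in[j_0,j_1]$.

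**Step 3: This is unlikely.** We can write $\sum_{j=j_0}^{j_1}T_j/\rho_j=\sum_iv_iU_i$ with deterministic weights satisfying $0\le v_i\le2$ and $\sum_iv_i\le2m$. By (7), Jensen's inequality and successive conditioning,
$$\mathbb E\exp\Big(20\sum_iv_iU_i\Big)\le\prod_i2^{v_i/2}\le2^m.$$
Markov's inequality and (8) now give
$$\mathbb P(G,\ X_{N+1}>w)\le(2e^{-5})^m\le2^{-6m}\le C(r/D)^3.$$
Adding (9) proves the lemma. ∎

*Proof of Theorem 1.* We may assume that $\varepsilon\le t\le M\varepsilon$. Let $w$ be the largest point of $[x^*,1]$ with $L(w)\le t$. We bound $\mathbb P(X_{N+1}>w)$; the left side is symmetric. We may assume that $w<1$, so that $L(w)=t$.

Put $z=x^*-(1+x^*)/(8M)$. Concavity and (3) give $L(z)\le\varepsilon/8$, which implies (a). They also give $L(x^*+(1-x^*)/M)\le\varepsilon\le t$, and hence $w-z\ge1/(4M)$.

Set $r=4\varepsilon(w-z)/t$. Then $r\ge M^{-2}\ge\rho_J$. By concavity, every secant slope to the right of $w$ is at most
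$$\frac{f(w)-f(z)}{w-z}\le-\frac{7t}{8(w-z)}\le-\frac\varepsilon r,$$
which is (b). Lemma 1 gives (4). ∎

### 5.2. Upper bounds in Theorem 3

In §§5.2–5.4 we take $\sigma=1$, by dividing $f$ and $\xi_n$ by $\sigma$ and multiplying $a_n$ by $\sigma$. Write

$$\widehat\nabla_cf(x)=\frac{f(x+c)-f(x-c)}c,\qquad s_n=\frac{a_n}{c_n}\ge a_n,\qquad b_n=\mathbb E(X_n-x^*)^2.$$

For $f\in\mathcal F(K)$, integrating $f'$ gives $\widehat\nabla_cf(x)=-\lambda(x-x^*)+e$, where $2K\le\lambda\le4K$ and
$$|e|=\frac1c\Big|\int_{-c}^c\big(k(x+u)-\tfrac32K\big)u\,du\Big|\le Kc/2.$$
If $4Ka\le1$, it follows that
$$|x-x^*+a\widehat\nabla_cf(x)|\le(1-2Ka)|x-x^*|+2Ka\,(c/4).$$
We use widths at most $1/4$, so $x^*\in I_n$ and projection does not increase the error. Convexity of the square and (N1) give, whenever $4Ka_n\le1$,

$$b_{n+1}\le(1-2Ka_n)b_n+Ka_nc_n^2/8+s_n^2. \tag{11}$$

**Known budget.** In this paragraph let $M=\lfloor N/(6\log_2R)\rfloor$, and let $J$ be the first $j\ge2$ with $16^j\ge M$. For $j=2,\dots,J$, use a block of length
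$$M_j=\lceil\min\{M,R^216^j\}\rceil,\qquad\text{with }c_n=\rho_j,\quad a_n=\rho_j^2/\sqrt{M_j},$$
and set $c_{N+1}=\rho_J$. The short initial blocks play the role of the warm-up phase in Ge et al. (2019).

The blocks with $R^216^j<M$ have total length at most $3M$. There are at most $2+\frac12\log_2R$ others. The total length is therefore at most $N$, and we place any spare iterations first.

Let $\beta_j$ be the MSE at the start of block $j$. Iterating (11) gives
$$\beta_{j+1}\le\exp\big(-2K\rho_j^2\sqrt{M_j}\big)\beta_j+2\rho_j^2.$$
Put $r^2=1/(K\sqrt M)$. Since $KR\ge1$, the exponential is at most $e^{-2}<1/7$ whenever $\rho_j\ge r$. Starting from $\beta_2\le4=64\rho_2^2$, induction gives $\beta_j\le64\rho_j^2$ up to and including the first $j$ with $\rho_j\le r$. Such a $j\le J$ exists because $K\le1$.

The remaining blocks add at most $\frac83r^2$. Hence $b_{N+1}\le67/(K\sqrt M)$, and $\Lambda_N\le C\sqrt{\log R}$.

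**Unknown budget.** Take $a_n=R/n$ and $c_n=\min\{1/4,(R/n)^{1/4}\}$. For $n\ge256R$, (11) gives
$$b_{n+1}\le(1-2KR/n)b_n+2(R/n)^{3/2}.$$
Let $v_n=(2/K)\sqrt{R/n}$. Substituting $v_n$ for $b_n$ on the right gives $v_n(1-KR/n)\le v_{n+1}$. Therefore $(b_{n+1}-v_{n+1})^+\le(1-2/n)(b_n-v_n)^+$. So $b_n\le v_n+O(n^{-2})$, uniformly in $K$ and $f$, and $\limsup\Lambda_N\le2\sqrt R$. ∎

### 5.3. Two lemmas for arbitrary sequences

Assume (N3). The function classes and the noise are invariant under reflection, so we may assume that $X_1\ge0$.

**Lemma 2.** *Suppose that $X_k\ge-1/2$ surely and $\sum_{n=k}^Na_n\sup_{I_n}|\widehat\nabla_{c_n}f|\le1/8$. Then $\mathbb P(X_{N+1}\ge-5/8)\ge1/2$.*

*Proof.* Let $Z_k=0$ and $Z_{n+1}=\Pi_{n+1}(Z_n+s_n\xi_n)$. Projections are nondecreasing and 1-Lipschitz, so each step increases $(Z_n-X_n)^+$ by at most the absolute drift. Thus $X_{N+1}\ge Z_{N+1}-5/8$. The law of $Z_{N+1}$ is symmetric, which gives the claim. ∎

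For $0<K\le1$, we use three test functions in $\mathcal F(K)\cap\mathcal C$:
$$p(x)=-\tfrac K2\big(x+\tfrac34\big)^2,\qquad q(x)=-\tfrac K2x^2,\qquad g(x)=\begin{cases}-\frac K2x^2,&x\ge0,\\-Kx^2,&x<0.\end{cases}$$
Each satisfies $|\widehat\nabla_cf|\le4K$. Moreover,

$$\widehat\nabla_cq(x)=-2Kx\le\widehat\nabla_cg(x),\qquad\widehat\nabla_cg(x)\ge Kc/2-4Kx^+. \tag{12}$$

The first relation follows from $g'\ge q'$. The second holds because $\widehat\nabla_cg$ is nonincreasing, is $4K$-Lipschitz, and equals $Kc/2$ at zero.

**Lemma 3.** *There is an absolute constant $\delta_0>0$ with the following property. Suppose that a tuning has $b_{N+1}\le\delta^2$ for each of $p,q,g$, where $0<\delta\le\delta_0$. Then there is a window $W=\{m,\dots,N\}$, with $m>1$, on which $c_n\le1/2$ and*

$$\frac1{64K}\le\sum_Wa_n\le\frac1{32K},\qquad\sum_Ws_n^2\le100\,\delta^2,\qquad\sum_Wa_nc_n\le\frac{C\delta}K. \tag{13}$$

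*Every $W'\subset W$ with $\sum_{W'}a_n\ge1/(128K)$ has at least $\gamma/(K^2\delta^4)$ elements.*

*Proof.* Let $m$ be the least index in $\{1,\dots,N+1\}$ with $\sum_{n=m}^Na_n\le1/(32K)$. For each test function, the total absolute drift over $W$ is at most $1/8$.

**Step 1: The window is proper and its widths are moderate.** Suppose that $m=1$, or that $c_k>1/2$ for some $k\in[m,N+1]$. In either case Lemma 2 applies to $p$ and gives $b_{N+1}\ge1/128$. This is impossible for small $\delta_0$.

Consequently, if the last active projection produces $X_i$ with $i\ge m$, then $|X_i|\ge1/2$ and

$$|X_{N+1}|\ge\frac38-\Big|\sum_{n=i}^Ns_n\xi_n\Big|. \tag{14}$$

**Step 2: Variance.** We show that $\sum_{n=m-1}^Ns_n^2<100\delta^2$. If not, let $k\ge m-1$ be the largest index with $\sum_{n=k}^Ns_n^2\ge100\delta^2$, and run the algorithm on $q$.

Apply Kolmogorov's inequality in reverse order. Outside an event of probability at most $1600\delta^2$, all sums $\sum_{n=i}^Ns_n\xi_n$ with $i>k$ are at most $1/4$ in absolute value. If also $|X_{N+1}|\le2\delta$, then (14) shows that no projection is active in steps $k,\dots,N$. In that case $X_{N+1}$ equals the value $X'$ obtained by continuing from $X_k$ without projection.

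Given $X_k$, the variable $X'$ is Gaussian with variance
$$\sum_{n=k}^Ns_n^2\prod_{i=n+1}^N(1-2Ka_i)^2\ge100\,\delta^2(15/16)^2\ge81\,\delta^2.$$
So $\mathbb P(|X'|\le2\delta)\le1/4$. Together with Markov's inequality, this gives
$$3/4\le\mathbb P(|X_{N+1}|\le2\delta)\le1600\,\delta^2+1/4,$$
a contradiction for small $\delta_0$.

In particular $a_{m-1}\le s_{m-1}\le10\delta\le1/(64K)$. By the minimality of $m$, we get $\sum_Wa_n\ge1/(64K)$.

**Step 3: Earlier steps cannot offset the bias.** Run the algorithm on $g$. We claim that
$$\mathbb P(X_m\ge0)\ge\pi_0:=\tfrac12\,\mathbb P(\xi_1\ge3).$$
Let $k\le m$ be the least index such that $2Ka_n\le1$ for all $n\in[k,N]$. If $k=1$, then $X_k\ge0$. Otherwise $s_{k-1}>1/2$. Since the range of $g$ is at most one, the event $\xi_{k-1}\ge3$ then forces $X_k\ge0$.

Let $Z_n$ follow the recursion for $q$ from $Z_k=0$, with the same noise. For $n\ge k$ the map $x\mapsto(1-2Ka_n)x$ is nondecreasing. By (12), $X_k\ge0$ therefore implies $X_m\ge Z_m$. The variable $Z_m$ is symmetric and independent of $X_k$, which proves the claim.

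**Step 4: Bias.** Continue with $g$, and let $H=\max_{i\in W}|\sum_{n=i}^Ns_n\xi_n|$. This variable is independent of $X_m$, and Step 2 gives $\mathbb P(H\le20\delta)\ge3/4$. Also $\mathbb P(|X_{N+1}|>2\delta/\sqrt{\pi_0})\le\pi_0/4$. Hence some sample path satisfies
$$X_m\ge0,\qquad H\le20\delta,\qquad|X_{N+1}|\le2\delta/\sqrt{\pi_0}.$$

For small $\delta_0$, (14) shows that no projection is active in $W$ on this path. Put $Y=\max_{i\in W}X_i\ge0$. By (12), for every $i\in W$,
$$X_{N+1}\ge X_i+\frac K2\sum_{n=i}^Na_nc_n-\frac Y8-H.$$
Choosing $i$ with $X_i=Y$ gives $Y\le C\delta$. Choosing $i=m$ then gives $\sum_Wa_nc_n\le C\delta/K$. This is an inequality between deterministic quantities, so (13) is proved.

Finally, $a_n=(a_nc_n)^{1/2}(s_n^2)^{1/4}$, and Hölder's inequality gives
$$\Big(\sum_{W'}a_n\Big)^4\le\Big(\sum_{W'}a_nc_n\Big)^2\Big(\sum_{W'}s_n^2\Big)|W'|\le\frac{C\delta^4}{K^2}\,|W'|.$$
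The last assertion follows. ∎

### 5.4. Lower bounds in Theorems 2 and 3

*Proof of Theorems 3(i) and 2(i).* Let $K_i=4^{-i}$ for integers $0\le i\le\log_4R$. Let $\Lambda\le\Lambda_N$ be the largest value of $K_i\sqrt N\,b_{N+1}$ over these curvatures and their test functions. We may assume that $\Lambda\le\sqrt{\log R}$.

Since $N\ge CR^2\log R$, Lemma 3 applies to each $K_i$ with $\delta^2=\Lambda/(K_i\sqrt N)$. Call the resulting window $W_i$. For $i\ge1$, (13) gives
$$\sum_{W_{i-1}}a_n\le\frac1{128K_i},\qquad\sum_{W_i}a_n\ge\frac1{64K_i}.$$
The windows are therefore increasing. By Lemma 3, each of the disjoint sets $W_0,\ W_1\setminus W_0,\ W_2\setminus W_1,\dots$ has at least $\gamma N/\Lambda^2$ elements. Their sizes sum to at most $N$, so $\Lambda^2\ge\gamma\log R$. This proves Theorem 3(i).

Now take $R=N^{1/4}$. Each test function lies in $\mathcal C$ and satisfies $L(x)\ge\frac K2(x-x^*)^2$. One of them therefore has $\mathbb E\,L(X_{N+1})\ge\Lambda/(2\sqrt N)\ge\gamma\sqrt{\log N/N}$. ∎

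*Proof of Theorem 3(ii).* Let $\limsup\Lambda_N<\Lambda<\infty$.

**Step 1: Large curvature limits the steps.** For every $N$ beyond some $N_1$, Lemma 3 applies with $K=1$ and $\delta^2=\Lambda/\sqrt N$. Its window has at least $\gamma N/\Lambda^2$ elements. Remove this window, apply the lemma to the remaining initial segment, and repeat until fewer than $N_1$ indices remain.

Each removal multiplies the right endpoint by at most $1-\gamma/\Lambda^2$. Summing (13) over the windows gives

$$\sum_{n\le N}a_n\le C\Lambda^2\log N+O(1),\qquad\sum_{n=1}^\infty s_n^2<\infty. \tag{15}$$

In addition, $c_n\le1/2$ for all large $n$.

**Step 2: Small curvature then forgets too slowly.** Run the algorithm on $q$ with $K=1/R$. Here $b_n=O(n^{-1/2})$. By (15) and Kolmogorov's inequality, we can fix $k$ so that $a_n\le1/4$ and $c_n\le1/2$ for $n\ge k$, and so that with probability at least $3/4$,
$$|X_k|\le\frac14,\qquad\sup_{k\le i\le j}\Big|\sum_{n=i}^js_n\xi_n\Big|\le\frac14.$$

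Let $X_n'$ be the continuation from $X_k$ without projection. At any fixed time, its weights on the terms $s_n\xi_n$ lie in $[0,1]$ and are nondecreasing in $n$. Summation by parts shows that $|X_n'|\le1/2$ for all $n\ge k$ on the event above. On that event, therefore, $X_n=X_n'$.

Given $X_k$, the variable $X'_{N+1}$ is Gaussian with variance at least
$$v_N:=s_k^2\exp\Big(-\frac8R\sum_{n\le N}a_n\Big).$$
Thus $\mathbb P(|X_{N+1}|\ge\sqrt{v_N}/2)\ge1/4$, and $b_{N+1}\ge v_N/16$. By (15), $v_N$ is at least a positive multiple of $N^{-C\Lambda^2/R}$. Since $b_{N+1}=O(N^{-1/2})$, we conclude that $\Lambda^2\ge\gamma R$. ∎

*Proof of Theorem 2(ii).* Suppose that $\lambda>0$ and $\sup_{\mathcal C}\mathbb E\,L(X_n)\le\lambda n^{-1/4}$ for all large $n$. We show that $\lambda\ge\gamma$. The function $-|x+3/4|$ forces $c_n\le1/2$ for all large $n$.

**Step 1: A kink limits the steps.** Run the algorithm on $h(x)=\min\{-x,2x\}$. Direct calculation gives
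$$L(x)\ge|x|,\qquad|\widehat\nabla_ch(x)|\le4,\qquad\widehat\nabla_ch(x)\ge1-3|x|/c.$$
Fix a large integer $\nu$ and put $\delta=\lambda\nu^{-1/4}$, so that $\mathbb E|X_n|\le\delta$ for $n\ge\nu$. The noise at step $n$ is Gaussian with standard deviation $s_n$, so $\mathbb E|X_{n+1}|\ge\min\{1,s_n\}/4$. Hence $s_n\le4\delta$.

Choose smooth functions $\varphi$ and $\chi$ that equal $x^2$ and $x$, respectively, near zero, and are constant on each of $(-\infty,-1/2]$ and $[1/2,\infty)$. Projection does not change their values. Each of $|\varphi|$, $|\varphi'|$, $|\varphi''-2|$, $|\chi|$ and $|\chi'-1|$ is at most $C|x|$.

The unprojected increment has conditional second moment between $s_n^2$ and $17s_n^2$, and conditional third absolute moment at most $Cs_n^3$. Taylor's theorem gives, for $n\ge\nu$,
$$\begin{aligned}\mathbb E\varphi(X_{n+1})-\mathbb E\varphi(X_n)&\ge(1-C\delta)s_n^2-C\delta a_n,\\ \mathbb E\chi(X_{n+1})-\mathbb E\chi(X_n)&\ge(1-C\delta)a_n-3\delta s_n-Cs_n^2.\end{aligned}$$

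Let $A$ and $V$ be the sums of $a_n$ and $s_n^2$ over $\nu\le n<2\nu$. Summing the two inequalities and using Cauchy-Schwarz, we obtain
$$V\le C\delta(1+A),\qquad A\le C\big(\delta+\delta\sqrt{\nu V}+V\big).$$
For large $\nu$, these imply $A\le C(1+\nu\delta^3)=C(1+\lambda^3\nu^{1/4})$. Summing over dyadic values of $\nu$ gives
$$S_N:=\sum_{n\le N}a_n\le C\lambda^3N^{1/4}+O(\log N).$$

**Step 2: These steps cannot climb a gentle slope.** Apply Lemma 2 with $k=1$ to $f(x)=-\alpha|x+3/4|$, where $\alpha=\min\{1,1/(16S_N)\}$. The expected loss is at least $\alpha/16$. Hence, for all large $N$,
$$\lambda N^{-1/4}\ge\min\{1/16,\ 1/(256S_N)\}.$$
Letting $N\to\infty$ gives $\lambda^4\ge\gamma$. ∎

### 5.5. Proof of Theorem 4

We return to the notation of Definition 1. Let $\Delta_n$ be the unprojected increment in (5). Put $P_n=\|X_n-x^*\|$ and $e_n=(X_n-x^*)/P_n$, with $e_n=0$ if $P_n=0$.

**Step 1: Radial drift.** By the divergence theorem, as in Flaxman et al. (2005), the conditional mean of $\Delta_n$ is $(2a_n/d)\,\mathbb E_v\nabla f(X_n+c_nv)$, where $v$ is uniform in the unit ball.

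Suppose that $n$ lies in block $j$ and $P_n>\ell_j:=r+3\kappa\rho_j$. Every $y$ within $\rho_j$ of $X_n$ has $\|y-x^*\|\ge\max\{r,2P_n/3\}$. For almost every such $y$,
$$(X_n-x^*)^T\nabla f(y)\le-\|\nabla f(y)\|\Big(\frac{2P_n}{3\kappa}-\rho_j\Big)\le-\frac{P_n}{3\kappa}\|\nabla f(y)\|.$$
The conditional mean of $e_n^T\Delta_n$ is therefore at most $-2\kappa^2\rho_j^2/(3Mr)$. Projection does not increase the distance to $x^*$, so we also have
$$P_{n+1}\le P_n+e_n^T\Delta_n+\|\Delta_n\|^2/(2\rho_j).$$
If instead $P_n\le\ell_j$, then $P_{n+1}\le\ell_j+\rho_j+\|\Delta_n\|^2/(2\rho_j)$.

**Step 2: One block.** Center each $e_n^T\Delta_n$ at its conditional mean. Define $\rho_jU_j$ as the largest absolute sum of these centered terms over a run in block $j$, plus the sum of $\|\Delta_n\|^2/\rho_j$ over that block.

Since $\|\Delta_n\|\le\eta\rho_j(\sigma+|\xi_n|)$, its $L^{12}$ norm is at most $C\rho_j/\sqrt M$. The Burkholder-Davis-Gundy and Minkowski inequalities give $\mathbb EU_j^6\le C$.

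Let $Y_j$ be the value of $P_n$ at the start of block $j$. Either $P_n>\ell_j$ throughout the block, or we can sum from the last index with $P_n\le\ell_j$. In both cases,
$$Y_{j+1}\le\max\Big\{Y_j-\frac{2\kappa^2\rho_j^2}{3r},\ r+4\kappa\rho_j\Big\}+\rho_jU_j. \tag{16}$$

**Step 3: All blocks.** Put $t_j=\kappa\rho_j/r$ and $G_j=4+\sum_{i=j}^J2^{j-i}U_i$. Then $t_J\le1$ and $\mathbb EG_j^6\le C$. For $j=1$, the second entry attains the maximum in (16), because $Y_1\le1$. Iterating (16) from the last block where this happens gives
$$P_{N+1}/r\le2+\max_{j\le J}\big(t_jG_j-t_j^2/6\big)^+.$$
The second moment of the $j$th term is at most
$$t_j^2\,\mathbb E\big[G_j^2;\,G_j>t_j/6\big]\le C\min\{t_j^2,t_j^{-2}\}.$$
The $t_j$ form a geometric sequence, so these bounds sum to at most $C$. Hence $\mathbb EP_{N+1}^2\le Cr^2$. ∎
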